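# A Four-Example Proof that Span Rules Cannot Be Single-Pass and Full-Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A span rule trains a linear threshold neuron by rescaling its weights and adding a multiple of the current input. Liu, He, Tahir and Katz (2024) proved that, for binary inputs of dimension $N \ge 8$, no such rule fits every linearly separable training stream in one pass. Their proof combines a reduction to linear programming, a computer-discovered infeasible instance, and an induction on $N$. We give a direct proof that uses two streams of four examples and the sign of the sum of two weights. It covers every $N \ge 4$ at once. This range is exact, because Hebbian learning succeeds for $N \le 3$.

## 1. Introduction

Hebbian learning reads each training example once, but can fail on linearly separable data. The perceptron (Rosenblatt, 1958) succeeds on all such data, but may have to read it many times. Both form their new weights from the old weights and the current input. It is natural to ask whether a better choice of coefficients could combine their advantages.

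Liu et al. (2024) posed this question and answered it negatively for $N \ge 8$. They first remove the rescaling coefficients by an induction over a tree of training streams, which leaves a linear program. They then locate an infeasible sub-tree by a computer search among 2470 canonical dichotomies in dimension 8, and certify it through a system of inequalities in 13 unknowns. A second induction lifts the result to higher dimensions.

This paper replaces all three steps with one observation: **an update on an input whose second and third entries are opposite cannot change the sign of the sum of the second and third weights.** We present two examples and look at that sign. We then present two more examples that cannot change it, but require it to change. The argument, Proposition 4.1, uses no computation and no earlier result. The propositions after it are supplements and are not needed for the theorem of Liu et al.

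## 2. Learning Model

We use the model of Liu et al. (2024). Inputs belong to

$$H^N=\{x\in\{-1,+1\}^N : x[1]=-1\},$$

where $x[i]$ is the $i$-th entry of $x$. A neuron with weights $w\in\mathbb R^N$ outputs $\operatorname{sign}(w^\top x)$. It ***fits*** an example $(x,y)\in H^N\times\{-1,+1\}$ when $y\,w^\top x>0$.

A ***stream*** is a finite sequence of examples $\langle (x^{(1)},y^{(1)}),\dots,(x^{(t)},y^{(t)})\rangle$ with distinct inputs. It is ***separable*** when a single weight vector fits all of its examples.

**Definition 2.1.** A ***span rule*** starts from some $w^{(0)}\in\mathbb R^N$ and makes updates

$$w^{(t)}=\alpha^{(t)}w^{(t-1)}+\beta^{(t)}x^{(t)},\qquad \alpha^{(t)}>0,\quad \beta^{(t)}\in\mathbb R, \tag{1}$$

with coefficients determined by $w^{(t-1)}$, $x^{(t)}$ and $y^{(t)}$.

**Definition 2.2.** A rule is ***single-pass, full-capacity*** if, for every $t$ and every separable stream of length $t$, the vector $w^{(t)}$ fits the whole stream.

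## 3. Related Work

### 3.1. Single-Pass Capacity

The closest work is Liu et al. (2024), and we know of no other proof of their theorem. Besides the model, we take from them the shape of the counterexample: two separable streams that share a prefix and then branch. Our contribution is the choice of streams and the sign invariant that makes the contradiction visible. Baldi & Sadowski (2016) study which training sets the supervised Hebb rule can fit. Proposition 5.1 is an elementary fact of that kind, included to locate the exact threshold.

### 3.2. Lower Bounds for Linear Threshold Learning

That additive updates cannot move the weights in directions orthogonal to the inputs is a standard source of lower bounds (Kivinen & Warmuth, 1995; Warmuth & Vishwanathan, 2005). Averaging two inputs with the same label is familiar from the proof that exclusive-or is not a threshold function (see Minsky & Papert, 1969). We use both ideas. Indeed, our labels are the exclusive-or of two coordinates, and a further coordinate makes the data separable.

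### 3.3. Continual Learning

Peng & Risteski (2022) also obtain an impossibility result by making a learner commit before it sees later data, in a setting with non-linear features. Evron et al. (2023) construct jointly separable tasks on which a particular projection scheme forgets badly. Neither result concerns the family of all span rules.

## 4. Theoretical Results

Liu et al. rule out more than Definition 2.1 requires, since their tree formulation lets the coefficients depend on the entire history. We refute the same statement, their Supposition 4.1, written here without the tree.

**Supposition 4.1.** *One can choose $w^{(0)}$, and choose the coefficients in (1) as arbitrary functions of the first $t$ examples, so that $w^{(t)}$ fits those examples whenever they form a separable stream.*

Any single-pass, full-capacity span rule would make this supposition true.

**Proposition 4.1 (Main result).** *Supposition 4.1 is false for every $N\ge4$. In particular, no span rule is single-pass, full-capacity in these dimensions.*

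*Proof.* For each sign $\sigma=\pm1$, define the inputs

$$
\begin{aligned}
a_\sigma&=(-1,\,+1,\,-1,\ \sigma,\dots,\sigma),\\
b_\sigma&=(-1,\,-1,\,+1,\ \sigma,\dots,\sigma),\\
c_\sigma&=(-1,\ \ \ \sigma,\ \ \ \sigma,\ \sigma,\dots,\sigma),
\end{aligned}
$$

and the stream

$$\mathcal D_\sigma=\big\langle (c_{+1},-1),\ (c_{-1},-1),\ (a_\sigma,+1),\ (b_\sigma,+1)\big\rangle .$$

Its four inputs are distinct. It is separable, because the inner product of $(1,-\sigma,-\sigma,2\sigma,0,\dots,0)$ with each input equals that input's label.

Assume Supposition 4.1, and let $v=(0,1,1,0,\dots,0)$. The two streams share their first two examples, so they produce the same $w^{(2)}$. Choose $\sigma$ with $\sigma v^\top w^{(2)}\ge0$, and continue along $\mathcal D_\sigma$. Since $v$ is orthogonal to $a_\sigma$ and $b_\sigma$, the last two updates give

$$\sigma v^\top w^{(4)}=\alpha^{(4)}\alpha^{(3)}\,\sigma v^\top w^{(2)}\ge0. \tag{2}$$

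Now $c_\sigma=\tfrac12a_\sigma+\tfrac12b_\sigma+\sigma v$, and $w^{(4)}$ fits the two positive examples. Hence

$$c_\sigma^\top w^{(4)}=\tfrac12a_\sigma^\top w^{(4)}+\tfrac12b_\sigma^\top w^{(4)}+\sigma v^\top w^{(4)}>0 .$$

So $w^{(4)}$ does not fit $(c_\sigma,-1)$, a contradiction. □

This completes the proof of the theorem of Liu et al. The same streams also show that their positivity assumption on $\alpha^{(t)}$ is unnecessary.

**Proposition 4.2.** *Proposition 4.1 remains true if the coefficients $\alpha^{(t)}$ may be arbitrary real numbers.*

*Proof.* Positivity was used only in (2). It therefore suffices to show that a successful rule must have $\alpha^{(4)}\alpha^{(3)}>0$ on $\mathcal D_\sigma$. Each of $a_\sigma$ and $b_\sigma$ has inner product $N-2$ with $c_\sigma$ and $4-N$ with $c_{-\sigma}$. Both are thus orthogonal to

$$q=(N-4)\,c_\sigma+(N-2)\,c_{-\sigma},$$

which gives $q^\top w^{(4)}=\alpha^{(4)}\alpha^{(3)}\,q^\top w^{(2)}$. The vectors $w^{(2)}$ and $w^{(4)}$ both fit the two negative examples. Since $N-4\ge0$ and $N-2>0$, both have negative inner product with $q$. Hence $\alpha^{(4)}\alpha^{(3)}>0$. □

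## 5. Minimality of the Infeasibility Certificate

The counterexample uses two streams, dimension at least four, and four examples per stream. None of these numbers can be lowered. One separable stream cannot defeat every rule, since a rule may start at a separating vector and never move. The next two propositions treat dimension and length.

Write $z_s=y^{(s)}x^{(s)}$, so that $w$ fits the $s$-th example exactly when $z_s^\top w>0$. Distinct members of $H^N$ are never opposite, so $z_r\ne\pm z_s$ for $r\ne s$. Consequently,

$$|z_r^\top z_s|\le N-2\qquad(r\ne s). \tag{3}$$

**Proposition 5.1.** *For $N\le3$, the Hebb rule given by $w^{(0)}=0$ and $w^{(t)}=w^{(t-1)}+z_t$ is single-pass, full-capacity. Thus a single-pass, full-capacity span rule exists if and only if $N\le3$.*

*Proof.* Take a separable stream of length $t\le2^{N-1}$ and any $s\le t$. Then

$$z_s^\top w^{(t)}=N+\sum_{r\ne s}z_s^\top z_r .$$

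For $N=1$ the sum is empty, and for $N=2$ it vanishes by (3).

For $N=3$, (3) gives $z_s^\top w^{(t)}\ge3-(t-1)\ge0$. The value $0$ requires that $t=4$ and that each of the other three vectors agree with $z_s$ in exactly one coordinate. Those vectors are distinct, so each agrees in a different coordinate. Then $z_1+z_2+z_3+z_4=0$. This is impossible, because a separating vector has positive inner product with each term.

The last claim now follows from Proposition 4.1. □

**Proposition 5.2.** *For every $N\ge4$, some span rule fits all streams of length at most three.*

*Proof.* Take $w^{(0)}=0$, $\alpha^{(t)}=1$, and

$$
\beta^{(t)}=
\begin{cases}
y^{(t)} & \text{if } \|w^{(t-1)}\|_\infty\le1,\\[2pt]
y^{(t)}\,\|w^{(t-1)}\|_1/(N-1) & \text{otherwise.}
\end{cases}
$$

Then $w^{(1)}=z_1$ fits the first example. Next, $w^{(2)}=z_1+z_2$ is non-zero. Its entries are $\pm2$ where $z_1$ and $z_2$ agree, and $0$ elsewhere. Setting $m=\|w^{(2)}\|_1$, we get $z_1^\top w^{(2)}=z_2^\top w^{(2)}=m>0$.

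Finally, $w^{(3)}=w^{(2)}+\frac{m}{N-1}z_3$. From (3) and $z_3^\top w^{(2)}\ge-m$, we obtain

$$z_s^\top w^{(3)}\ge m-\frac{m(N-2)}{N-1}>0\quad(s=1,2),\qquad z_3^\top w^{(3)}\ge-m+\frac{mN}{N-1}>0. \qquad\square$$

## 6. Discussion and Limitations

Liu et al. found their linear program feasible for $N\le7$, which is consistent with Proposition 4.1. Their computation tests a necessary condition on one sub-tree, in which the boundary vectors of canonical dichotomies arrive in lexicographic order. Our streams are not in that order, and so lie outside the sub-tree.

The proof also shows that the obstruction needs neither long streams nor large weights. Four examples suffice, and they are separated by integer weights of magnitude at most 2. Randomization does not remove it either. The distribution of $w^{(2)}$ is the same on both streams, so for some fixed $\sigma$ the event $\sigma v^\top w^{(2)}\ge0$ has probability at least $1/2$. On that event, any rule of the form (1) fails on $\mathcal D_\sigma$.

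Like the original theorem, ours is a worst-case statement about exact fitting by one neuron. It does not bound the error under a natural data distribution. Nor does it cover multi-layer networks, or rules that update in directions outside the span of the current weights and input.
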